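# Which Learnable Classes Are RKHS Weightings? Sharp Rate Thresholds for Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An RKHS weighting predicts with the expected output of a base predictor, weighted by an RKHS function of its parameters. We ask which classes this model can represent, and answer in terms of how fast an arbitrary algorithm can learn them. Consider a convex class of functions bounded by $1/2$ and containing zero, on a finite instance space of any size. Suppose that, under every input distribution, it can be learned with square loss at rate $(A/m)^\beta$. If $\beta>2/3$, we prove that the class lies in a ball of radius $O(A)$ of an RKHS whose kernel is bounded by one. If $\beta>3/4$, it consists of RKHS weightings of norm $O(A^{3/2})$. These use a Gaussian kernel, a Gaussian distribution and sign predictors on an embedding of the inputs, and their integrals have a closed form. Neither exponent can be lowered. For $1/2<\beta<2/3$, there are convex classes on $\{0,1\}^n$ with $A=O(n^3)$ for which any kernel or random feature map fixed in advance needs exponentially many terms to classify noticeably better than chance. We determine the exponent. Our embeddings are shown to exist, but not to be efficiently computable.

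## 1. Introduction

A kernel method commits to a representation before it sees any data. So do random feature methods (Rahimi and Recht, 2009), and so do the RKHS weightings of Dubé and Marchand (2023), which replace the sampled average of random features by an exactly computed expectation. The guarantees of all three begin by assuming that a good predictor has small norm in the chosen representation. They do not say when such a representation exists.

For RKHS weightings, the representation is an instantiation, made of a parameter space, a kernel, a distribution and a base predictor. The guarantees depend on the norm $B$ of the weight function and on two constants $\theta\le\kappa$. The product $\theta B$ controls generalization, and $\kappa B$ controls stochastic functional gradient descent. Dubé and Marchand leave open which problems suit the model and how to instantiate it. They also observe that $B$ can explode with the dimension, and that each new instantiation demands new integrals.

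In this paper, we show that for convex classes a good instantiation exists whenever *some* algorithm learns the class fast enough. That algorithm may be nonlinear, may know the input distribution and may use unlimited time. The table summarizes our results for a convex class on $\{0,1\}^n$, bounded by $1/2$ and containing zero, whose square loss learning curves are at most $(A/(m+1))^\beta$. Here $\varepsilon$ is the root mean square approximation error, $\omega=(2-3\beta)/(1-\beta)$, and the hidden constants depend only on $\beta$.

| Rate exponent | What holds for every such class |
|---|---|
| $\beta>3/4$ | Some instantiation has $\kappa B=O(A^{3/2})$. |
| $\beta>2/3$ | Some instantiation has $\theta B=O(A)$, and $O(A^2/\varepsilon^2)$ random features suffice. |
| $\beta=2/3$ | $O(A^2n^2/\varepsilon^2)$ random features suffice. |
| $1/2<\beta<2/3$ | $O(A^22^{\omega n}/\varepsilon^2)$ random features suffice. |

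The thresholds $3/4$ and $2/3$ and the exponent $\omega$ are optimal. On convex classes, a superpolynomial advantage in sample size over all kernel methods is therefore possible exactly when the rate is slower than $m^{-2/3}$. A single family of instantiations, with one integral formula, achieves our bounds on $\theta B$ and $\kappa B$.

Section 2 fixes the notation and Section 3 reviews earlier results. Section 4 constructs the instantiations. Section 5 bounds their constants by learning curves, and Section 6 gives the learning rate of the resulting kernel. Section 7 proves optimality, and Section 8 discusses what remains open.

## 2. Basic notions

We define learning curves in Section 2.1, recall facts on singular values in Section 2.2, and describe the model in Section 2.3. The instance space $\mathcal X$ has $N$ points, with $2\le N<\infty$. The letter $C$ denotes constants that depend only on the exponents in the statement at hand, and $a\lesssim b$ means $a\le Cb$. We set $\operatorname{sign}(0)=1$.

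### 2.1 Learning curves

For a distribution $\nu$ on $\mathcal X$, write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Given $f:\mathcal X\to[-\frac12,\frac12]$, let $\mathcal D_{\nu,f}$ be the law of an example with $x\sim\nu$, $y\in\{-1,1\}$ and $\mathbb E[y\mid x]=f(x)$. The excess square loss of a predictor $h$ is then $\|h-f\|_\nu^2$. The *learning curve* of a class $F$ is
$$R_m(F,\nu):=\inf_{\mathcal A}\ \sup_{f\in F}\ \mathbb E_{S\sim\mathcal D_{\nu,f}^m}\|\mathcal A(S)-f\|_\nu^2,\qquad m\ge0.$$
The infimum is over all randomized algorithms, which may depend on $\nu$. We measure the decay of the curves by
$$\mathcal R_q(F):=\sup_\nu\Big(\sum_{m\ge0}R_m(F,\nu)^{1+q/2}\Big)^{1/q},\qquad q>0.$$

### 2.2 Singular values

For a matrix $Y$, let $\|Y\|_u$ be the $\ell_u$ quasi-norm of its singular values. Hölder's inequality holds for all positive exponents:
$$\|YY'\|_u\le\|Y\|_v\|Y'\|_{v'},\qquad 1/u=1/v+1/v'.\tag{1}$$

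An *ellipsoid* is the image of the unit ball of a Hilbert space under a bounded linear map into $\mathbb R^{\mathcal X}$. Its *semi-axes* in $L^2(\nu)$ are the singular values of that map, viewed as a map into $L^2(\nu)$.

For a finitely supported distribution $\mu$ on $F$, let $s(\mu,\nu)$ be the vector of singular values of
$$Y_{\mu,\nu}:=\big(\sqrt{\mu_f}\,f(x)\sqrt{\nu_x}\big)_{f,x}.$$

### 2.3 RKHS weightings

An instantiation $(\mathcal W,K,p,\phi)$ consists of a parameter space, a kernel on it with RKHS $\mathcal H$, a distribution on it, and a base predictor. It defines
$$\Lambda\alpha(x):=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]=\langle\alpha,\psi(x)\rangle_{\mathcal H},\qquad\psi(x):=\mathbb E_{w\sim p}[\phi(w,x)K(w,\cdot)],$$
and the class $\Lambda\mathcal H_B:=\{\Lambda\alpha:\|\alpha\|_{\mathcal H}\le B\}$. Its constants are
$$\theta^2:=\max_x\mathbb E_{u,w\sim p}[K(u,w)\phi(u,x)\phi(w,x)]=\max_x\|\psi(x)\|_{\mathcal H}^2,\qquad\kappa^2:=\max_x\mathbb E_{w\sim p}[K(w,w)\phi(w,x)^2].$$
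We always require $\kappa<\infty$. The best constants available for a class are
$$\theta^*(F):=\inf\theta B,\qquad\kappa^*(F):=\inf\kappa B,$$
where both infima run over all instantiations and radii with $F\subseteq\Lambda\mathcal H_B$.

## 3. Previous work

Rahimi and Recht (2009) work with the class
$$\mathcal F_p(c):=\big\{x\mapsto\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]:\|\alpha\|_\infty\le c\big\},\qquad|\phi|\le1.$$
The span of $T$ independent features $\phi(w_t,\cdot)$ approximates each member with expected squared error at most $c^2/T$. Dubé and Marchand (2023, Lemma 12) approximate this class by RKHS weightings, with no bound on the norm.

Known links between learnability and kernels are mostly negative. Ben-David, Eiron and Simon (2002) show that bounded VC dimension implies neither a large margin nor a low-dimensional embedding. Kamath, Montasser and Srebro (2020) treat random and approximate embeddings. Convexity alone does not help, since convex hulls of neurons are learnable at a rate near $m^{-1/2}$ yet poorly approximated by any fixed basis (Barron, 1993).

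On the positive side, Schölpple and Steinwart (2023) study which classical smoothness spaces fit inside an RKHS with bounded kernel. Lu, Lin and Du (2024) derive embeddings from entropy bounds, but into reproducing kernel Banach spaces. We know of no earlier result that identifies the learning rate which forces a general convex class into a Hilbert space ball.

Our tools have classical origins. The constant $\theta^*$ is essentially the $\gamma_2$ factorization norm, which is dual to weighted trace norms (Lee, Shraibman and Špalek, 2008). Matoušek, Nikolov and Talwar (2020) use this duality to bound $\gamma_2$ by determinants, and Pietsch (1980) obtains factorizations from the decay of Weyl numbers. These are the closest relatives of our upper bounds. We combine such arguments with the local packing method of minimax theory (see Yang and Barron, 1999). Our hard class is a sparse random sign matrix, in the spirit of Ben-David et al. (2002) and Sherstov (2010).

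## 4. Instantiating the model

We state our assumptions in Section 4.1 and bound the spectrum of $\Lambda$ in Section 4.2. Section 4.3 turns spectral bounds into a factorization of the class, and Section 4.4 turns the factorization into an instantiation.

### 4.1 Assumptions

**Assumption 1 (A1).** The class $F\subseteq[-\frac12,\frac12]^{\mathcal X}$ contains a nonzero function.

**Assumption 2 (A2).** The class $F$ is convex and contains $0$.

**Assumption 3 (A3).** There are $A\ge1$ and $0<\beta<1$ such that $R_m(F,\nu)\le(A/(m+1))^\beta$ for all $\nu$ and $m$.

### 4.2 Spectrum of the operator

**Lemma 1** *Fix $\nu$.*

*(a) The semi-axes $\sigma$ of $\Lambda\mathcal H_B$ satisfy $\|\sigma\|_2\le\theta B$ and $\|\sigma\|_1\le\kappa B$.*

*(b) If $F$ lies in an ellipsoid with semi-axes $\sigma$, then $\|s(\mu,\nu)\|_{2/3}\le\|\sigma\|_1$ for every $\mu$.*

**Proof** We have $\|\sigma\|_2^2=B^2\,\mathbb E_{x\sim\nu}\|\psi(x)\|_{\mathcal H}^2\le\theta^2B^2$. Let $(h_i)\subset\mathcal H$ and $(u_i)\subset L^2(\nu)$ be the singular vectors of $\Lambda$. Then:
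$$\begin{aligned}\|\sigma\|_1/B&=\mathbb E_w\sum_ih_i(w)\langle\phi(w,\cdot),u_i\rangle_\nu\\&\le\mathbb E_w\sqrt{K(w,w)}\,\|\phi(w,\cdot)\|_\nu&&\text{(Cauchy–Schwarz, Bessel)}\\&\le\kappa.&&\text{(Jensen)}\end{aligned}$$

For (b), write $f=J\alpha_f$ with $\|\alpha_f\|\le1$, where $J$ defines the ellipsoid. Up to an isometry, $Y_{\mu,\nu}^\top$ is $J$ composed with $c\mapsto\sum_fc_f\sqrt{\mu_f}\,\alpha_f$. The latter map has Hilbert–Schmidt norm at most one, so (1) applies. ∎

### 4.3 Factoring a class

For $q=1$, the next lemma is the classical duality for $\gamma_2$. Its hypothesis bounds the Schur multiplier quasi-norm studied by Aleksandrov and Peller (2020). We use it only as a tool, and prove it by a change of density in the manner of Lewis (1978).

**Lemma 2** *Assume A1. Let $0<q\le1$ and $1/r=1/q-1$. Suppose that $\|s(\mu,\nu)\|_q\le c$ for all $\mu,\nu$. Then there are $t\in[0,\infty)^N$ with $\|t\|_r\le c$, and vectors $a(f),b(x)$ in the Euclidean unit ball, such that*
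$$f(x)=\sum_it_i\,a_i(f)\,b_i(x)\qquad\text{for all }f\in F,\ x\in\mathcal X.\tag{2}$$

**Proof** First let $F$ be finite, and put $\Phi(\mu,\nu):=\sum_is_i(\mu,\nu)^q$. For $\eta>0$, maximize
$$\Phi(\mu,\nu)+\eta\sum_f\log\mu_f+\eta\sum_x\log\nu_x$$
over pairs of distributions. A maximizer exists and has positive entries. On positive weights the rank of $Y_{\mu,\nu}$ is constant, so $\Phi$ is differentiable there.

Let $Y_{\mu,\nu}=\sum_is_iU_iV_i^\top$ be a singular value decomposition at the maximizer, with all $s_i>0$. From $d\Phi=q\sum_is_i^{q-1}U_i^\top(dY)V_i$ we get
$$\mu_f\frac{\partial\Phi}{\partial\mu_f}=\frac q2\sum_is_i^qU_i(f)^2.$$
The Lagrange condition thus reads $\frac q2\sum_is_i^qU_i(f)^2+\eta=\lambda\mu_f$. Summing over $f$ gives $\lambda=\frac q2\Phi+\eta|F|$. The same reasoning applies to $\nu$. With $S:=c^q+2\eta\max(|F|,N)/q$, the vectors
$$a_i(f):=\frac{s_i^{q/2}U_i(f)}{\sqrt{S\mu_f}},\qquad b_i(x):=\frac{s_i^{q/2}V_i(x)}{\sqrt{S\nu_x}}$$
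therefore lie in the unit ball. Equation (2) holds with $t_i:=Ss_i^{1-q}$, and $\|t\|_r\le S^{1/q}$. Pad these vectors with zeros to length $N$, and let $\eta\to0$ along a sequence on which they converge.

For infinite $F$, take increasing finite subsets with dense union, and a subsequence on which $(t,b)$ converges. The limiting ellipsoid $\{\sum_it_ia_ib_i(\cdot):\|a\|_2\le1\}$ is closed and contains that union, so it contains $F$. ∎

### 4.4 A universal family of instantiations

Start from (2). Append a coordinate with $t_i=a_i=0$, chosen so that $\|b(x)\|_2=1$ for all $x$. Define
$$\varrho_i:=\frac{t_i^2}{2\|t\|_2^2},\qquad g_i:=\frac{\varrho_i}{1-\varrho_i},\qquad\xi_i(x):=\frac{b_i(x)}{\sqrt{1-\varrho_i}},\qquad Z:=\prod_i\sqrt{1-\varrho_i}.$$
Let $\mathcal W$ be the Euclidean space with these coordinates, and take
$$p=\mathcal N(0,I),\qquad K(u,w)=e^{-\frac12\sum_ig_i(u_i-w_i)^2},\qquad\phi(w,x)=\operatorname{sign}\langle w,\xi(x)\rangle.\tag{3}$$
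This is Instantiation 1 of Dubé and Marchand, applied to the embedded input $\xi(x)$, with one bandwidth (possibly infinite) per coordinate.

**Lemma 3** *Suppose that (2) holds with $t\ne0$. Instantiation (3) has $\kappa=1$. It satisfies $F\subseteq\Lambda\mathcal H_B$ with $B=\sqrt{2\pi}\,\|t\|_2$, and $\theta B\le\sqrt\pi\,\|t\|_\infty$. Moreover,*
$$\mathbb E_{w\sim p}[K(u,w)\phi(w,x)]=Z\,e^{-\frac12\sum_i\varrho_iu_i^2}\operatorname{erf}\Big(\frac1{\sqrt2}\sum_i\varrho_iu_i\xi_i(x)\Big).\tag{4}$$

The calculation is in Appendix B. It follows that no other kernel, distribution or base predictor can improve $\kappa B$ by more than a constant factor.

**Theorem 4** *Assume A1. Some instantiation of the form (3) satisfies $F\subseteq\Lambda\mathcal H_B$ with $\kappa B\le\sqrt{2\pi}\,\kappa^*(F)$.*

**Proof** Lemma 1 gives $\|s(\mu,\nu)\|_{2/3}\le\kappa^*(F)$. Apply Lemma 2 with $q=2/3$ and $r=2$, and then Lemma 3. ∎

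## 5. Theoretical guarantees

Section 5.1 compares learning curves with ellipsoids inside and outside the class. Section 5.2 contains the main theorem, and Section 5.3 transfers it to random features.

### 5.1 Learning curves and ellipsoids

Fix $\nu$, write $R_m:=R_m(F,\nu)$, and let $M(\eta)$ be the number of integers $m\ge0$ with $R_m>\eta$.

**Lemma 5** *Assume A1 and $0\in F$. If an ellipsoid with semi-axes $\sigma$ lies in $F-F$, then $\sum_i\sigma_i^q\lesssim\sum_mR_m^{1+q/2}$ for every $q>0$.*

**Proof** We first bound local packings. Suppose that $f_1,\dots,f_k\in F$, with $k\ge2$, are more than $\varepsilon$ apart and lie within $2\varepsilon$ of some $f_0\in F$. Let $P_j$ be the law of the sample under $f_j$. For one example, the chi-square divergence from $f_0$ is
$$\mathbb E_{x\sim\nu}\frac{(f_j-f_0)^2}{1-f_0^2}\le\frac{16}3\varepsilon^2.$$
For any algorithm, the events $E_j:=\{\|\mathcal A(S)-f_j\|_\nu\le\varepsilon/2\}$ are disjoint. Two applications of Cauchy–Schwarz give
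$$\frac1k\sum_jP_j(E_j)\le e^{8m\varepsilon^2/3}\,\frac1k\sum_j\sqrt{P_0(E_j)}\le\frac{e^{8m\varepsilon^2/3}}{\sqrt k}.$$
If $m\le\log k/(11\varepsilon^2)$, this is at most $2^{-1/4}$. In that case $R_m\ge(1-2^{-1/4})\varepsilon^2/4>\varepsilon^2/32$. Hence
$$\log k\le11\,\varepsilon^2M(\varepsilon^2/32).\tag{5}$$

Next, put $\varepsilon_j:=2^{-j}$. The ball of radius $\varepsilon_0$ around $0\in F$ covers $F$. Refine this cover repeatedly, using a maximal $\varepsilon_j$-separated subset of $F$ within each ball of radius $\varepsilon_{j-1}$. By (5), this covers $F$ with $N_j$ balls of radius $\varepsilon_j$, where
$$\log N_j\le11\sum_{l=1}^j\varepsilon_l^2M(\varepsilon_l^2/32).$$
Thus $N_j^2$ balls of radius $2\varepsilon_j$ cover $F-F$.

Let $d_j$ be the number of semi-axes that are at least $4\varepsilon_j$. The ellipsoid contains a $d_j$-dimensional ball of radius $4\varepsilon_j$, so comparing volumes gives $2^{d_j}\le N_j^2$. Every nonzero semi-axis lies in $[4\varepsilon_j,8\varepsilon_j)$ for some $j\ge1$. Therefore:
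$$\begin{aligned}\sum_i\sigma_i^q\le\sum_{j\ge1}(8\varepsilon_j)^qd_j&\lesssim\sum_{l\ge1}\varepsilon_l^{2+q}M(\varepsilon_l^2/32)&&\text{(geometric sum over }j\ge l)\\&=\sum_m\ \sum_{l:\,\varepsilon_l^2<32R_m}\varepsilon_l^{2+q}\lesssim\sum_mR_m^{1+q/2}.\end{aligned}$$
∎

**Lemma 6** *Assume A1. If $F$ lies in an ellipsoid with semi-axes $\sigma$, then $\sum_mR_m^{1+q/2}\lesssim\sum_i\sigma_i^q$ for every $q>0$. Also, $R_m\le N/m$ for $m\ge1$.*

**Proof** Estimate the coefficients of $f$ on the first $d$ principal axes $u_i$ by the empirical means of $yu_i(x)$. Each estimate has variance at most $1/m$, so $R_m\le\sigma_{d+1}^2+d/m$. A full orthonormal basis gives $R_m\le N/m$, and the zero predictor gives $R_m\le\min(\sigma_1^2,1)$.

For $\eta\le1$, let $d(\eta)$ count the indices with $\sigma_i^2>\eta/2$. The bounds above give $M(\eta)\le\lceil2d(\eta)/\eta\rceil\le3d(\eta)/\eta$. Hence
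$$\sum_mR_m^{1+q/2}=\Big(1+\frac q2\Big)\int_0^1\eta^{q/2}M(\eta)\,d\eta\lesssim\sum_i\int_0^{2\sigma_i^2}\eta^{q/2-1}\,d\eta\lesssim\sum_i\sigma_i^q.$$
∎

### 5.2 Bounding the best instantiation using learning curves

The two constants of the model interlace with three measures of the learning curve.

**Theorem 7** *Assume A1, A2. With absolute constants,*
$$\mathcal R_2(F)\ \lesssim\ \theta^*(F)\ \lesssim\ \mathcal R_1(F)\ \lesssim\ \kappa^*(F)\ \lesssim\ \mathcal R_{2/3}(F).$$
*Instantiations of the form (3) achieve the upper bounds on $\theta^*$ and $\kappa^*$. If $F$ is an ellipsoid, that is, a ball of an RKHS on $\mathcal X$, then*
$$\kappa^*(F)\asymp\sup_\nu\sum_mR_m(F,\nu)^{3/2}.$$

**Proof** The first and third inequalities follow from Lemma 1(a) and Lemma 6, with $q=2$ and $q=1$.

For the other two, fix $\mu$ and consider the ellipsoid
$$E_\mu:=\Big\{\sum_fc_f\sqrt{\mu_f}\,f:\|c\|_2\le1\Big\}.$$
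Its semi-axes in $L^2(\nu)$ are $s(\mu,\nu)$. We have $\sum_f|c_f|\sqrt{\mu_f}\le1$. By A2, the terms with $c_f>0$ add up to a member of $F$, and the remaining terms add up to the negative of a member of $F$. Thus $E_\mu\subseteq F-F$, and Lemma 5 gives $\|s(\mu,\nu)\|_q\lesssim\mathcal R_q(F)$. For each $0<q\le1$, Lemma 2 then provides a factorization (2) with
$$\|t\|_r\lesssim\mathcal R_q(F),\qquad1/r=1/q-1.\tag{6}$$
The case $q=1$ bounds $\|t\|_\infty$, and the case $q=2/3$ bounds $\|t\|_2$. Lemma 3 converts these into the bounds on $\theta B$ and $\kappa B$.

Finally, let $F$ be an ellipsoid with semi-axes $\sigma$. Lemma 1(b), and Lemma 5 applied to $F$ itself, give $\|s(\mu,\nu)\|_{2/3}\le\|\sigma\|_1\lesssim\mathcal R_1(F)$. Lemmas 2 and 3 then give $\kappa^*(F)\lesssim\mathcal R_1(F)$. ∎

For polynomial learning rates, this yields the following.

**Theorem 8** *Assume A1, A2, A3.*

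*(a) If $\beta>3/4$, then $F\subseteq\Lambda\mathcal H_B$ for an instantiation (3), with $\kappa=1$ and $B\le CA^{3/2}$.*

*(b) If $\beta>2/3$, then $\theta^*(F)\le CA$. Moreover, for every $0<\varepsilon\le1$, each $f\in F$ is uniformly within $\varepsilon$ of $\Lambda\mathcal H_B$, for a single instantiation (3) in which $B$ and $\dim\mathcal W$ are at most $(CA/\varepsilon)^C$.*

*(c) If $\beta=2/3$, then $\theta^*(F)\le CA\log N$.*

*(d) If $1/2<\beta<2/3$, then $\theta^*(F)\le CAN^{\omega/2}$, where $\omega:=(2-3\beta)/(1-\beta)$.*

**Proof** If $q>2/\beta-2$, then $v:=\beta(1+q/2)>1$, and
$$\mathcal R_q(F)^q\le\int_0^\infty\min\{1,(A/z)^v\}\,dz=\frac{vA}{v-1}.\tag{7}$$
Taking $q=2/3$ proves (a), and taking $q=1$ proves the first claim of (b).

For the second claim, fix $q\in(2/\beta-2,1)$ and sort the vector $t$ of (6) in decreasing order. Keep the first $d:=\lceil(\|t\|_r/\varepsilon)^r\rceil$ terms of (2). The error is at most $t_{d+1}\le\varepsilon$, and the truncated vector has Euclidean norm at most $\sqrt d\,\|t\|_r$. Apply (7) and Lemma 3.

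For (c) and (d), let $m_0:=\lceil N^{1/(1-\beta)}\rceil$. Use A3 for $m<m_0$, and $R_m\le N/m$ afterward:
$$\mathcal R_1(F)\le A\sum_{j=1}^{m_0}j^{-3\beta/2}+3N^{3/2}m_0^{-1/2}.$$
This is $O(A\log N)$ in case (c) and $O(AN^{\omega/2})$ in case (d). ∎

In the other direction, $R_m$ is nonincreasing, so Theorem 7 gives $R_m\lesssim(\kappa^*(F)/(m+1))^{2/3}$. Thus the exponent $2/3$ is necessary for $\kappa^*$ to stay bounded, and any exponent above $3/4$ is sufficient.

**Remark.** The first claim of (b) extends to infinite instance spaces. Suppose that the assumptions hold, with the same $A$ and $\beta>2/3$, on every sufficiently large finite subset. On each such subset, the kernel $Q(x,x'):=B^2\langle\psi(x),\psi(x')\rangle$ satisfies $Q(x,x)\le CA^2$, and $Q-f\otimes f$ is positive semidefinite for all $f\in F$. By Tychonoff's theorem, these kernels have a pointwise cluster point, which inherits both properties. So $F$ lies in the unit ball of an RKHS with bounded kernel.

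### 5.3 Comparison with the Random Kitchen Sinks

We use Krivine's (1979) form of Grothendieck's inequality. Given vectors $a_f,b_x$ in the unit ball of a Hilbert space, there are random signs $\alpha_f(w),\phi(w,x)$ on a common probability space such that $\langle a_f,b_x\rangle=c_0\,\mathbb E[\alpha_f(w)\phi(w,x)]$, where $c_0=\pi/(2\log(1+\sqrt2))<1.8$.

**Theorem 9** *Assume A1. There are a distribution $p$ and a base predictor with values in $\{-1,1\}$ such that $F\subseteq\mathcal F_p(2\theta^*(F))$. For every $f\in F$ and every $\nu$, the span of $T$ independent features approximates $f$ with expected squared error at most $4\theta^*(F)^2/T$.*

**Proof** Apply Krivine's result to $f(x)=\langle\alpha,\psi(x)\rangle$ in a nearly optimal instantiation. The Monte Carlo average over $T$ parameters is unbiased, with variance at most $4\theta^*(F)^2/T$ at each $x$. ∎

Theorems 8 and 9 give the feature counts in the introduction. Since $\theta\le\kappa$, Theorem 9 also shows that unbounded base predictors add no expressive power, up to a constant factor in the norm, once the instantiation may be changed.

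## 6. Learning the class

When $\beta>2/3$, the factorization also gives rates faster than $m^{-1/2}$, with a kernel that does not depend on the distribution.

We use the Vovk–Azoury–Warmuth variant of ridge regression, whose predictions are linear in the labels. Let $z_1,\dots,z_m$ be feature vectors forming the rows of a matrix $\mathbf Z$, and let the labels lie in $[-1,1]$. The square loss regret against any vector $a$ is at most
$$\lambda\|a\|_2^2+\log\det(I+\mathbf Z^\top\mathbf Z/\lambda)\tag{8}$$
(Cesa-Bianchi and Lugosi, 2006, Section 11.8).

**Theorem 10** *Assume A1, A2, A3 with $\beta>2/3$, and let $1/2<\gamma<2-1/\beta$. There is a kernel, depending only on $F$ and $\gamma$, with the following property. For every distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$, the average $h$ of the forecaster's $m$ predictors has square loss risk*
$$\mathbb E\,L_{\mathcal D}(h)\le\inf_{f\in F}L_{\mathcal D}(f)+CA\,m^{-\gamma}.$$

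**Proof** Take $q:=2-2\gamma\in(2/\beta-2,1)$. Equations (6) and (7) give a factorization with $\|t\|_r^q\le CA$. Use the features $z(x):=(t_ib_i(x))_i$, so that $f=\langle a(f),z(\cdot)\rangle$.

Let $u:=2q/(2-q)<2$, so that $1/u=1/2+1/r$. By (1), $\|\mathbf Z\|_u\le\sqrt m\,\|t\|_r$. Since $\log(1+v)\le\frac2uv^{u/2}$ for $v\ge0$, the regret (8) is at most
$$\lambda+\frac2u\big(m\|t\|_r^2/\lambda\big)^{u/2}.$$
The choice $\lambda:=(m\|t\|_r^2)^{q/2}$ makes this at most $CAm^{q/2}$. Take expectations, divide by $m$, and use the convexity of the loss. ∎

## 7. Sharpness of the thresholds

Section 7.1 gives a criterion for learnability. Section 7.2 treats the exponents $3/4$ and $2-1/\beta$, and Section 7.3 treats $2/3$ and $\omega$.

### 7.1 Learning from covering numbers

Let $H(F,\nu,\varepsilon)$ be the logarithm of the covering number of $F$ in $L^2(\nu)$ at radius $\varepsilon$. The following facts are standard, and Appendix A proves them.

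**Lemma 11** *Assume A1.*

*(a) Let $\tau:=2/\beta-2$. Suppose that $H(F,\nu,\varepsilon)\le H_0\varepsilon^{-\tau}$ for all $\nu$ and $\varepsilon\le1$. Then one algorithm, which does not know $\nu$, has excess risk at most $9(H_0/(m+1))^\beta$ under every $\mathcal D_{\nu,f}$ with $f\in F$.*

*(b) Let $F$ be the convex hull of $G\cup-G$, with $G$ finite. If every $g\in G$ is within $L^2(\nu)$ distance $\delta$ of a subspace $V$, then for $\varepsilon\le1$,*
$$H(F,\nu,\varepsilon)\le\dim V\,\log(3/\varepsilon)+\lceil4\delta^2/\varepsilon^2\rceil\log(2|G|).$$

### 7.2 A class with large $\kappa^*$

The example is an $\ell_1$ ball. Part (b) below is a version of the classical suboptimality of linear estimators (Donoho and Johnstone, 1998).

**Theorem 12** *Let $2/3\le\beta<\beta'<1$ and $\tau':=2/\beta'-2$. The class*
$$F:=\Big\{f:\sum_x|f(x)|\le\eta\Big\},\qquad\eta:=\tfrac12N^{1-1/\tau'},$$
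*satisfies A1, A2, A3 with exponent $\beta$ and with $A$ independent of $N$. Moreover:*

*(a) $\kappa^*(F)\ge\frac12N^{3/2-1/\tau'}$, which is unbounded in $N$ when $\beta'<3/4$.*

*(b) For $m=\lfloor N^{2/\tau'}\rfloor$ and uniform $\nu$, every algorithm that is affine in the labels has worst-case excess risk at least $m^{-(2-1/\beta')}/11$.*

**Proof** One ball covers $F$ if $\varepsilon\ge\eta$. Otherwise, let $V$ consist of the functions supported on the $k:=\min(N,\lceil\eta/\varepsilon\rceil)$ points of largest mass. Apply Lemma 11(b) to the generators $\eta\mathbf 1_x$. We have $\delta=0$ if $k=N$, and $\delta^2\le\eta^2/k\le k\varepsilon^2$ otherwise. Also $k\le2N^{1-\tau'}(\eta/\varepsilon)^{\tau'}\le2\varepsilon^{-\tau'}$, and $\varepsilon<\eta$ implies $\log(2N)\lesssim\log(1/\varepsilon)$. Hence
$$H(F,\nu,\varepsilon)\lesssim\varepsilon^{-\tau'}\log(1/\varepsilon)\lesssim\varepsilon^{-(2/\beta-2)},$$
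and Lemma 11(a) gives A3.

For (a), take $\mu$ uniform on the generators and $\nu$ uniform. All $N$ singular values equal $\eta/N$. Lemma 1 gives $\kappa^*(F)\ge N^{3/2}\eta/N$.

For (b), draw $f$ uniformly among the functions $\pm\eta\mathbf 1_z$. Condition on the inputs and on the algorithm's randomness. Fix a point $x$ that occurs $m_x$ times in the sample. Let $c$ be the sum of the coefficients of its labels in the prediction at $x$. The event $z=x$ contributes a squared bias of at least $\eta^2(1-c)^2/N$. The label noise contributes a variance of at least $3c^2/(4m_x)$, and $c=0$ if $m_x=0$. Minimizing over $c$ and applying Jensen's inequality, the risk is at least
$$\mathbb E\Big(\frac N{\eta^2}+\frac{4m_x}3\Big)^{-1}\ge\Big(\frac N{\eta^2}+\frac{4m}{3N}\Big)^{-1}\ge\frac3{16}N^{1-2/\tau'}\ge\frac3{32}\,m^{-(2-1/\beta')}.$$
∎

Since $\beta'$ may be arbitrarily close to $\beta$, Theorem 8(a) fails for every $\beta<3/4$. Likewise, no ridge-type method improves the exponent of Theorem 10 uniformly over the classes it covers.

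### 7.3 A class that defeats every kernel

A *dictionary* is a list of real functions on $\mathcal X$. A *$k$-term predictor* is a constant plus a linear combination of $k$ of them, with unrestricted coefficients.

A machine with kernel $Q$ trained on $m$ examples is an $m$-term predictor for the dictionary $\{Q(x,\cdot):x\in\mathcal X\}$. A model with $T$ random features is a $T$-term predictor. The same holds for an RKHS weighting with $T$ sampled parameters, whether or not it is pruned.

**Theorem 13** *Let $1/2<\beta<2/3$, $\omega=(2-3\beta)/(1-\beta)$ and $\mathcal X=\{0,1\}^n$. There is a class $F$ satisfying A1, A2 with the following properties.*

*(a) One algorithm has excess risk at most $C(n^3/(m+1))^\beta$ under every $\mathcal D_{\nu,f}$ with $f\in F$.*

*(b) Consider any $k\ge1$ and any random dictionary of at most $4^n$ functions. There is a distribution $\mathcal D_{\nu,f}$, with $f\in F$ and Bayes error $1/4$, on which the best $k$-term predictor has expected classification error at least*
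$$\frac12-C\sqrt{\frac{kn}{2^{\omega n}}}.$$

**Proof** Let $N=2^n$, $d:=2^{\lfloor\omega n\rfloor}$ and $L:=N/d$. Split $\mathcal X$ into $d$ blocks of size $L$. Draw a family $G$ of $N^3$ independent functions. Each is supported on one uniform point per block, and takes independent uniform values $\pm\frac12$ there. Let $F$ be the convex hull of $G\cup-G$.

*Incidences.* For $\mathcal Y\subseteq\mathcal X$ and $G'\subseteq G$, let $I(\mathcal Y,G')$ count the pairs $(x,g)\in\mathcal Y\times G'$ with $g(x)\ne0$. We claim that, with probability above $1/2$,
$$I(\mathcal Y,G')\le6n|\mathcal Y|\qquad\text{whenever }|G'|\le\min(L,|\mathcal Y|).\tag{9}$$
Put $s:=|\mathcal Y|$. The count is a sum of independent Bernoulli variables, with total mean $s|G'|/L\le s$. The Chernoff bound $\Pr(I\ge v)\le2^{-v}$, valid for $v\ge6\,\mathbb EI$, gives a failure probability of at most $N^{-6s}$. There are at most $N^s(N^3)^s$ nonempty pairs $(\mathcal Y,G')$ for each $s$, and $\sum_{s\ge1}N^{-2s}<1/2$.

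*Approximation under a given $\nu$.* Assume (9), and fix $\nu$ and an integer $1\le j\le L$. Sort the points by decreasing mass, and call the first $j$ of them the head. For $0\le l<n$, let $\mathcal Y_l$ consist of the points with ranks in $(2^lj,2^{l+1}j]$. There are at most $2^lj$ of them, each of mass at most $1/(2^lj)$.

Let $G'$ consist of the $j$ functions whose supports have the most mass outside the head. Apply (9), after enlarging $\mathcal Y_l$ to size $j$ if necessary. The masses of these $j$ supports outside the head add up to at most
$$\sum_{l<n}\frac{I(\mathcal Y_l,G')}{2^lj}\le6n^2.$$
Every other support therefore has mass at most $6n^2/j$ outside the head. Let $V$ be spanned by $G'$ and the indicators of the head points. Then
$$\dim V\le2j,\qquad\max_{g\in G}\operatorname{dist}_\nu(g,V)^2\le2n^2/j.\tag{10}$$

*Covering numbers.* Let $\tau:=2/\beta-2\in(1,2)$, and note that $L\ge N^{1-\omega}=N^{(2-\tau)/\tau}$. For $\varepsilon\ge N^{-2}$, Lemma 11(b) and (10) give
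$$H(F,\nu,\varepsilon)\lesssim n^3\Big(j+\frac1{j\varepsilon^2}\Big).$$
We also always have $H\le N\log(3/\varepsilon)$. There are three cases.

- If $\varepsilon\ge1/L$, the choice $j=\lceil1/\varepsilon\rceil$ gives $H\lesssim n^3/\varepsilon$.
- If $N^{-2}\le\varepsilon<1/L$, the choice $j=L$ gives $H\lesssim n^3\min\{(L\varepsilon^2)^{-1},N\}\le n^3(L\varepsilon^2)^{-\tau/2}N^{1-\tau/2}\le n^3\varepsilon^{-\tau}$.
- If $\varepsilon<N^{-2}$, then $H\le\varepsilon^{-1/2}\log(3/\varepsilon)\lesssim1/\varepsilon$.

In all cases $H\lesssim n^3\varepsilon^{-\tau}$, so Lemma 11(a) proves (a).

*Counting sign patterns.* Condition on the supports. We may assume $k+2\le d$, since otherwise (b) is trivial for large $C$. Pad each dictionary with zeros to $N^2$ functions, so that it is described by $N^3$ real numbers.

For each $g\in G$, choose $k$ indices in the dictionary. There are at most $N^{2kN^3}$ choices in total. For each choice, consider the value of the predictor assigned to $g$ at each point of the support of $g$. These values are $dN^3$ polynomials of degree at most two in $(k+2)N^3$ variables, namely the dictionary entries and all coefficients.

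By Warren's theorem, in the form of Pollack and Roy (1993), $\ell\ge v$ such polynomials in $v$ variables have at most $(16e\ell/v)^v$ sign vectors. Hence, over all dictionaries and all $k$-term predictors, at most $\exp(C_0knN^3)$ sign patterns occur, for an absolute constant $C_0\ge2$.

Let $\zeta:=\sqrt{C_0kn/d}$. By Hoeffding's inequality, a fixed pattern matches more than a fraction $\frac12+\zeta$ of the $dN^3$ random signs with probability at most $\exp(-2C_0knN^3)$. A union bound over patterns and over $k$ shows that, with probability above $1/2$, no pattern does so. Fix a family $G$ with this property that also satisfies (9).

Let $\nu_g$ be uniform on the support of $g$. A predictor matching a fraction $a$ of the signs of $g$ has classification error $\frac34-\frac a2$ under $\mathcal D_{\nu_g,g}$. For every dictionary, the error of the best $k$-term predictor is thus at least $\frac12-\frac\zeta2$ on average over $g$. Average over the random dictionary and select the worst $g$. ∎

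For this class, polynomially many examples suffice to approach the Bayes error. A kernel machine needs $\Omega(2^{\omega n}/n)$ examples to reach expected error $0.49$, even if it may select among $2^n$ kernels fixed in advance. The excess classification error of $h$ is at most $\|h-f\|_\nu$, so Theorems 8(d) and 9 match this bound on the number of terms up to a polynomial in $n$.

By (10), each individual input distribution admits a small set of good features. Theorem 13 therefore cannot be derived from dimension bounds under a fixed input distribution, such as those of Barron (1993) and Kamath et al. (2020). The example also shows why convexity is assumed: the finite class $G$ is learnable at rate $O(n/m)$, and it satisfies (b).

## 8. Future and limitations

**Computing the embedding.** The map $\xi$ comes from an optimization over distributions on $F$ and $\mathcal X$. Formula (4) removes the integrals, and Theorem 8(b) bounds the dimension, but we do not bound the cost of finding or evaluating $\xi$. Our results concern norms, sample sizes and numbers of features.

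**Between the thresholds.** For general convex classes, the rate exponent does not determine $\kappa^*$. When $2/3<\beta<3/4$, it is bounded for ellipsoids by Theorem 7, and it can be unbounded by Theorem 12. We do not settle whether it stays bounded at $\beta=3/4$.

**Other losses.** Our hypothesis concerns the square loss. It would be interesting to know whether fast rates for the hinge or 0-1 loss also force a kernel representation.

## 9. Conclusion

For bounded convex classes containing zero, the existence of a good kernel follows from a learning rate faster than $m^{-2/3}$. A rate faster than $m^{-3/4}$ makes the class an RKHS weighting with Gaussian ingredients and closed-form integrals. The resulting norms are polynomial in the constant of the learning curve, so any remaining curse of dimensionality is already present in that constant. Below the exponent $2/3$, every representation fixed in advance can be exponentially worse than the best algorithm.

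## Appendix A. Proofs

**Proof of Lemma 11** For (a), let $x_{m+1}$ be the test point. Choose a smallest $\varepsilon$-cover of $F$ for the empirical distribution of $x_1,\dots,x_{m+1}$, by a rule that ignores their order. Clip its members to $[-1,1]$.

Let $h_j$ be the exponentially weighted average of the cover after $j$ labeled examples, with learning rate $1/8$. Predict the average of $h_0(x_{m+1}),\dots,h_m(x_{m+1})$. The square loss on $[-1,1]$ is $\frac18$-exp-concave, so the regret against the cover is at most $8H_0\varepsilon^{-\tau}$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Exchanging $x_{j+1}$ and $x_{m+1}$ leaves $h_j$ unchanged. By convexity, the excess risk is therefore at most
$$\frac1{m+1}\sum_{j=0}^m\mathbb E\big(h_j(x_{j+1})-f(x_{j+1})\big)^2\le\varepsilon^2+\frac{8H_0\varepsilon^{-\tau}}{m+1}.$$
The inequality compares with the member of the cover nearest to $f$, and uses $\mathbb E[y_j\mid x_j]=f(x_j)$. Choose $\varepsilon^{2+\tau}=H_0/(m+1)$. If this exceeds one, predict zero instead.

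For (b), let $P$ be the orthogonal projection onto $V$. The set $PF$ lies in a ball of radius $1/2$, so it has an $\varepsilon/2$-cover of size at most $(3/\varepsilon)^{\dim V}$. Each residual $f-Pf$ is a convex combination of $2|G|$ vectors of norm at most $\delta$. By Maurey's sampling argument, some average of $l:=\lceil4\delta^2/\varepsilon^2\rceil$ of these vectors is within $\delta/\sqrt l\le\varepsilon/2$ of it. There are at most $(2|G|)^l$ such averages. If $\delta=0$, the residuals vanish. ∎

## Appendix B. Calculus

**Proof of Lemma 3** Since $K(w,w)=\phi(w,x)^2=1$, we have $\kappa=1$.

*The integral.* Completing the square gives
$$g_i(u_i-w_i)^2+w_i^2=\frac{(w_i-\varrho_iu_i)^2}{1-\varrho_i}+\varrho_iu_i^2.$$
Thus $K(u,w)\,p(dw)$ equals $Ze^{-\frac12\sum_i\varrho_iu_i^2}$ times the law of independent variables $w_i\sim\mathcal N(\varrho_iu_i,1-\varrho_i)$. Under this law, $\langle w,\xi(x)\rangle$ has mean $\sum_i\varrho_iu_i\xi_i(x)$ and variance $\|b(x)\|_2^2=1$. This proves (4).

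*The radius.* Let $e_i(w):=\sqrt{g_i}\,w_iK(0,w)$. Expanding the exponential in
$$K(u,w)=K(0,u)K(0,w)\exp\Big(\sum_ig_iu_iw_i\Big)$$
shows that $K-\sum_ie_i\otimes e_i$ is positive semidefinite. Hence $\|\sum_ia_ie_i\|_{\mathcal H}\le\|a\|_2$. The change of measure above, with $u=0$ and a standard Gaussian vector $z$, gives
$$\Lambda e_i(x)=Z\sqrt{\varrho_i}\,\mathbb E\big[z_i\operatorname{sign}\langle z,b(x)\rangle\big]=Z\sqrt{\frac{2\varrho_i}\pi}\,b_i(x)=\frac{Z\,t_ib_i(x)}{\sqrt\pi\,\|t\|_2}.$$
Therefore $f=\Lambda\alpha_f$ with $\alpha_f:=\sqrt\pi\,\|t\|_2Z^{-1}\sum_ia_i(f)e_i$. Since $Z^2\ge1-\sum_i\varrho_i=\frac12$, we get $\|\alpha_f\|_{\mathcal H}\le\sqrt{2\pi}\,\|t\|_2$.

*The constant $\theta$.* The measure $K(u,w)\,p(du)\,p(dw)$ is a centered Gaussian law multiplied by a mass of at most one. Under this law the pairs $(u_i,w_i)$ are independent, and each pair has equal variances and correlation $\varrho_i$. The correlation $\bar\varrho$ between $\langle u,\xi(x)\rangle$ and $\langle w,\xi(x)\rangle$ is thus a weighted average of the $\varrho_i$. The product of their signs has mean $\frac2\pi\arcsin\bar\varrho\le\bar\varrho$. Hence $\theta^2\le\|t\|_\infty^2/(2\|t\|_2^2)$, which gives $\theta B\le\sqrt\pi\,\|t\|_\infty$. ∎

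## References

- A. B. Aleksandrov and V. V. Peller. Schur multipliers of Schatten–von Neumann classes $S_p$. *J. Funct. Anal.*, 2020.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
- G. Dubé and M. Marchand. RKHS weightings of functions. Preprint, 2023.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
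- T. Lee, A. Shraibman and R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- Y. Lu, D. Lin and Q. Du. Which spaces can be embedded in $L_p$-type reproducing kernel Banach space? A characterization via metric entropy. Preprint, 2024.
- J. Matoušek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.
- A. Pietsch. Weyl numbers and eigenvalues of operators in Banach spaces. *Math. Ann.*, 1980.
- R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. *NIPS 21*, 2009.
- M. Schölpple and I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? Preprint, 2023.
- A. A. Sherstov. Communication complexity under product and nonproduct distributions. *Comput. Complexity*, 2010.
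- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
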